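# THE LIMITS OF RANDOM ATTENTION: A $\sqrt N$-MASK THRESHOLD FOR NARROW ATTENTION AND LARGE VOCABULARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With the help of a feed-forward layer, any positive input-independent attention pattern can tell apart the contexts of one masked token. This suggests that a random pattern is as good as a chosen one. In this work, we determine how far this extends. A Transformer must restore any $k$ masked tokens in each of $n$ training sentences of length $N$, any two of which differ in more than $k$ positions. Tokens are scalar IDs, the model size is independent of the vocabulary, and we count the real parameters that depend on the corpus. For independently drawn dense patterns and a bounded number of attention channels, we prove a threshold at $k=\Theta(\sqrt N)$. For $k\le\sqrt N$, random patterns with large frozen feed-forward layers need only $n(k+1)+1$ parameters, while every Transformer needs $nk$. For $k\gg\sqrt N$, exact recovery needs $(1-o(1))nN$ parameters, as many as writing down the corpus, and recovery up to rounding needs $\Omega(nN)$. The lower bounds allow feed-forward layers of any size, with unbounded weights tuned to the patterns. In contrast, the fixed pattern $1/(j-m)^2$ has no such threshold. As an application, we obtain nearly tight bounds for low-rank and sparse patterns in the same setting.

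## 1 INTRODUCTION

The attention pattern decides how information moves between the positions of a Transformer (Vaswani et al., 2017). It normally depends on the input, yet fixed and even random patterns often perform well (Raganato et al., 2020; Tay et al., 2021; Dong et al., 2025). The paper *Exploring Non-Linearity in Attention* (henceforth ENA) gives a theoretical explanation. Its Proposition 5.3 shows that every positive pattern, preceded by a feed-forward layer, distinguishes the contexts of a [MASK] token. Its Theorem 6.1 turns such a distinction into correct predictions, with a network whose size does not depend on the vocabulary. In this sense a random pattern is as powerful as a trainable one.

ENA masks one position of each sentence. In masked language modeling, many positions are masked at once, and they can lie anywhere (Devlin et al., 2019). A model can always succeed by storing the whole corpus. The benefit of context is that it may store less, and read the rest from the visible tokens. We measure a pattern by how much it lets the model leave unstored, and ask two questions.

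**Is a random pattern as powerful as a chosen one when many tokens are masked?** A dense random matrix has full rank and connects all positions, so there is no evident bottleneck. Moreover, the feed-forward layers can be tuned to the matrix that was drawn, and might undo its randomness.

**What do low rank and sparsity cost?** ENA lists these two restrictions as untreated.

Our contributions are as follows. Tokens are scalar IDs, and $P$ counts corpus-dependent real parameters. We write $L$ for the number of attention layers and $T$ for the number of channels (layers × heads × head size). Unless a vocabulary size is given, one model must serve arbitrarily large vocabularies. Upper bounds assume that sentences differ in more than $k$ positions.

- Theorem 4.1 is our main result. Suppose that the patterns are dense and independently drawn, and that $k\gg\sqrt{NT^3}$. Then exact recovery of most corpora requires $P\ge(1-o(1))nN$, and we give an explicit version for finite vocabularies. For bounded $L$, recovery up to rounding requires $P\ge(1-o(1))nN/(L+1)$.

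- Theorem 4.2 shows that the threshold is sharp for bounded $T$. Eight random channels achieve $P=n(k+1)+1$ for every $k\le\sqrt N$.

- Proposition 5.1 shows that randomness causes the threshold. Six channels with the pattern $1/(j-m)^2$ achieve $P=n(k+1)+1$ for every $k<N$. Even input-dependent attention needs $P\ge nk$ (Proposition 5.2).

- As an application, we show that total rank below $k$ forces $P>n(N-k)$, and that a receptive field of size $R>k$ forces $P\ge nNk/(4R)$. Both bounds come with nearly matching constructions (Propositions 6.1 and 6.2).

## 2 RELATED WORK

**Understanding Input-Independent Attention.** Raganato et al. (2020) and Tay et al. (2021) replaced attention weights by fixed or synthetic ones. Li et al. (2026) studied when a head can be made static. Dong et al. (2025) proved that frozen random mixing has a stable forward pass. They found experimentally that it handles memorization tasks but fails at retrieval. Our lower bound separates random patterns from other input-independent patterns on a memorization task. We know of no earlier separation of this kind.

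**Understanding Memorization.** Vardi et al. (2022) and Kajitsuka & Sato (2024) showed that deep networks and Transformers need roughly the square root of the number of labels as parameters. Their sizes grow with the precision of the data. Sontag (1997) used o-minimality to prove that linearly many parameters are needed when no such growth is allowed, and our Lemma A.2 is in the same spirit. Parameter counting alone gives only $nk$ in our task. The bound $nN$ must use the patterns.

**Coding and Relay Networks.** Our constructions use three classical ideas: storing a syndrome in place of the data (Wyner, 1974), Reed–Solomon erasure decoding (Forney, 1965), and cancelling interference among $k$ pairs with about $k^2$ relays (Rankov & Wittneben, 2007). Dimension counts for generic channels are standard in interference alignment (Bresler et al., 2014). The error matrix in our proof resembles the fitting matrices of index coding (Bar-Yossef et al., 2011). Our problem differs in that the model chooses its code after seeing the patterns, and may use any number of rounds. The new steps are the pruning and ordering argument of Lemma A.1 and the layer-peeling argument of Lemma A.3. Propositions 5.2 and 6.2 are analogues of the Singleton bound and of the locality bound of Prakash et al. (2012).

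## 3 PRELIMINARIES

### 3.1 Transformer

An input $x\in\mathbb R^N$ is embedded as the $D\times N$ matrix whose $j$-th column is $(x_j,j,0,\dots,0)^\top$. The dimension $D$ is arbitrary. A Transformer applies, in any order, layers of the forms

$$\mathcal F_{SA}(Z)=Z+\sum_{h=1}^H W_O^{h}W_V^{h}ZA^{h},\qquad \mathcal F_{FF}(Z)=Z+W_2\,\sigma_R(W_1Z+b_1\mathbf 1^\top)+b_2\mathbf 1^\top .$$

Here $\sigma_R$ is the ReLU, $W_V^h\in\mathbb R^{S\times D}$, and $A^h\in\mathbb R^{N\times N}$ is a fixed pattern. Each head of each layer has its own pattern. The output is the last row of the final matrix.

There are $L\ge1$ attention layers and $K$ layers in total, and the feed-forward layers have hidden width at most $W\ge 1$. We call the $T=LHS$ rows of the value matrices **channels**. On channel $t$, with pattern $A_t$, position $j$ sends a number $z_{t,j}$ and receives $(A_t^\top z_t)_j$.

A **model with $P$ parameters** is a family $\mathcal F_\theta$, $\theta\in\mathbb R^P$, in which every weight and bias is a fixed affine function of $\theta$. This covers free, tied and frozen weights. The affine functions may depend on the patterns.

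### 3.2 Random Patterns

**Definition 3.1.** The patterns are **random** if their columns sum to one and the entries in their first $N-1$ rows have a joint density.

Examples are the Softmax of independent Gaussian logits, and the identity plus a column-centered Gaussian matrix, drawn independently for each head and layer. Heads of one layer that share a pattern can be merged into one larger head.

### 3.3 Formulation of Masked Language Modeling

Let $1\le k<N$ and $C\ge2$. A sentence is a vector in $[C]^N$, and a corpus is a tuple $X=(x^{(1)},\dots,x^{(n)})\in[C]^{N\times n}$. A mask is a set $I\subset[N]$ of size $k$. We write $x^I$ for $x$ with its entries in $I$ replaced by $\text{[MASK]}=0$.

**Definition 3.2.** A model **fits** $X$ if there is a $\theta$ such that

$$\left|\mathcal F_\theta\big((x^{(i)})^I\big)_m-x^{(i)}_m\right|<\tfrac12\quad\text{for all } i\in[n],\text{ all masks } I,\text{ and all } m\in I .$$

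It **fits $X$ exactly** if these errors can all be made zero. It **succeeds** if, for infinitely many $C$, it fits at least half of the corpora in $[C]^{N\times n}$.

A corpus is **separated** if any two of its sentences differ in more than $k$ positions. No function can fit a corpus of distinct sentences that is not separated. The fraction of separated corpora tends to one as $C\to\infty$. We call a model **universal** if it fits every separated corpus exactly, for every $C$. A universal model therefore succeeds.

## 4 RANDOM ATTENTION PATTERNS

The following theorem shows that random patterns save almost nothing once there are many masks.

**Theorem 4.1** (Many masks). *Let the patterns be random, and put*

$$\delta=\frac{8\sqrt{NT^3}}{k}.$$

*Almost surely, the following hold for every $n$ and every model on these patterns.*

*(a) If the model fits at least half of the corpora in $[C]^{N\times n}$ exactly, then*

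$$P\ \ge\ nN\left(1-\delta-\frac{3K\log(33NWK)}{\log C}\right).$$

*In particular, every universal model has $P\ge(1-\delta)nN$.*

*(b) If the model succeeds, then*

$$P\ \ge\ nN\left(\frac1{L+1}-\delta\right).$$

The proof is postponed to Appendix A, and we describe the idea here. However large the feed-forward layers are, to first order a position only combines the numbers it has received. For one sentence and one mask, this takes $O(NT^2)$ coefficients. Covering the sentence by about $N/k$ masks gives $O(N^2T^2/k)$ coefficients.

Messages of rank at most $r$ account for $O(rTN/k)$ unstored dimensions of the sentence. Each further unstored dimension imposes $r$ new equations on the patterns, and generic patterns can satisfy only as many equations as there are coefficients. Balancing the two counts gives $\delta$. Part (b) needs a separate argument, because unbounded weights can amplify the residue of an approximate equation.

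Below the threshold, the positions are numerous enough to cancel the randomness.

**Theorem 4.2** (Few masks). *Let $k\le d\lfloor\sqrt N\rfloor$ for an integer $d\ge1$. Take random patterns with $L=4$, $H=1$ and $S=d+1$. Almost surely, there is a universal model with $P=n(k+1)+1$. It has $O(nk)$ nonzero weights, plus lookup tables whose size is independent of $n$ and $C$ but may be exponential in $k$.*

**Corollary 4.1** (Threshold). *Take random patterns with $L=4$, $H=1$ and $S=2$, and let $P^*$ be the least number of parameters of a universal model. Almost surely,*

$$nk\le P^*\le n(k+1)+1\quad\text{if }k\le\sqrt N,$$

$$\Big(1-\frac{182\sqrt N}{k}\Big)nN\le P^*\le nN+1\quad\text{for every }k<N .$$

Thus the cost of a sentence jumps from order $\sqrt N$ to order $N$ while $k$ grows by a constant factor.

**Remark 4.1.** Consider universal models at a constant masking rate, such as 15%. To save a constant fraction of the $nN$ parameters, random patterns need $T=\Omega(N^{1/3})$ channels, and $T=O(\sqrt N)$ channels suffice.

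## 5 DESIGNED ATTENTION PATTERNS

One might suspect that Theorem 4.1 reflects a weakness of all narrow, input-independent attention. The next proposition rules this out with a positive, translation-invariant pattern.

**Proposition 5.1** (Inverse-square pattern). *Let $A_{jm}=(j-m)^{-2}$ for $j\ne m$, and $A_{mm}=1$. For every $k<N$, there is a universal model with $L=2$, $H=1$, $S=3$ and $P=n(k+1)+1$ that uses $A$ in both layers. It has $O(k)$ layers and $O(nk+Nk^2)$ nonzero weights.*

Suppose that $\sqrt N\ll k\ll N$. Replacing the two copies of $A$ by random patterns then multiplies the number of parameters needed for exact recovery by $\Omega(N/k)$. At the same depth and width, Theorem 4.1(a) gives this gap as soon as $\log C\gg k\log(nN)$.

Contextual non-linearity can improve very little on the inverse-square pattern.

**Proposition 5.2** (Any attention). *Every model that succeeds has $P\ge nk$. This remains true if the model has standard Softmax attention layers.*

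The proofs of this section are in Appendix B.

## 6 LOW-RANK AND SPARSE PATTERNS

As an application of the linearization behind Theorem 4.1(b), we treat the two restrictions left open in ENA. Define the **total rank** of a model as $b=\sum_{t=1}^T\operatorname{rank}A_t$.

**Proposition 6.1** (Low rank). *If $b<k$, then every model that succeeds has $P\ge n(N-b)$. One layer of uniform attention with $b=k+2$ admits a universal model with $P=n(k+1)+1$.*

The **receptive field** of position $m$ consists of $m$ and the positions that reach $m$, layer by layer, through nonzero pattern entries. If every pattern column has at most $s$ nonzero entries, its size is at most $(1+Hs)^L$.

**Proposition 6.2** (Sparse). *Suppose that all receptive fields have size at most $R$, where $R>k$. Every model that succeeds has $P\ge nNk/(4R)$. If $R$ divides $N$, some such model succeeds with $P=n(k+1)N/R+1$.*

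The proofs are in Appendix C.

## 7 CONCLUSION

In this paper, we measured attention patterns by how much of a corpus a masked language model must store, for scalar tokens and large vocabularies. With a bounded number of channels, random patterns are essentially optimal up to $\sqrt N$ masks. Well beyond that point, they force an exact model to store almost everything. A simple designed pattern stays essentially optimal throughout. The conclusion of ENA that input dependence can be dropped therefore survives multiple masks, while the conclusion that the pattern can be random does not.

**Limitation:** The lower bounds concern vocabularies that are large relative to the network. They do not cover a random pattern reused across layers. For growing $T$, we locate the threshold only between the orders $T\sqrt N$ and $T^{3/2}\sqrt N$. We do not know whether the factor $1/(L+1)$ in Theorem 4.1(b) can be removed. The constructions use exact arithmetic and large weights, and we make no claim about training.

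## REFERENCES

Anonymous. Exploring non-linearity in attention. Manuscript. (ENA)

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. Index coding with side information. *IEEE Trans. Inf. Theory*, 2011.

G. Bresler, D. Cartwright, and D. Tse. Feasibility of interference alignment for the MIMO interference channel. *IEEE Trans. Inf. Theory*, 2014.

J. Devlin, M.-W. Chang, K. Lee, and K. Toutanova. BERT: Pre-training of deep bidirectional transformers for language understanding. *NAACL*, 2019.

Y. Dong, L. Noci, M. Khodak, and M. Li. Is random attention sufficient for sequence modeling? arXiv:2506.01115, 2025.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

G. D. Forney. On decoding BCH codes. *IEEE Trans. Inf. Theory*, 1965.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theor. Comput. Sci.*, 1983.

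J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.

T. Kajitsuka and I. Sato. On the optimal memorization capacity of Transformers. arXiv:2409.17677, 2024.

W. W. Li, Y. Tai, M. Fonseca, and S. B. Cohen. When can attention heads be statically defined? arXiv:2609.34650, 2026.

N. Prakash, G. Kamath, V. Lalitha, and P. V. Kumar. Optimal linear codes with a local-error-correction property. *ISIT*, 2012.

A. Raganato, Y. Scherrer, and J. Tiedemann. Fixed encoder self-attention patterns in Transformer-based machine translation. *Findings of EMNLP*, 2020.

B. Rankov and A. Wittneben. Spectral efficient protocols for half-duplex fading relay channels. *IEEE JSAC*, 2007.

E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 1997.

Y. Tay et al. Synthesizer: Rethinking self-attention for Transformer models. *ICML*, 2021.

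G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.

A. Wyner. Recent results in the Shannon theory. *IEEE Trans. Inf. Theory*, 1974.

# Appendix

Norms are Euclidean or operator norms. We repeatedly use the min-max principle: a linear map has norm at most $\eta$ on some subspace of codimension at most $\rho$ if and only if at most $\rho$ of its singular values exceed $\eta$.

## A PROOF OF SECTION 4

### A.1 Linear Schemes

Number the channels $1,\dots,T$ in the order of their layers. Write $s\prec t$ if $s=0$ or channel $s$ lies in an earlier layer than $t$. A **linear scheme** for the mask $I$ consists of diagonal $N\times N$ matrices $\Gamma_{t,s}$ and scalars $c_{m,t}$, for $m\in I$. It defines the matrices

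$$Y_0=\operatorname{diag}(\mathbb 1[j\notin I]),\qquad Z_t=\sum_{s\prec t}\Gamma_{t,s}Y_s,\qquad Y_t=A_t^\top Z_t,$$

and the **error rows**

$$M_{I,m}=e_m^\top-\sum_{t=1}^Tc_{m,t}\,e_m^\top Y_t\qquad(m\in I).$$

On input $x$, the vectors $Z_tx$ and $Y_tx$ are the numbers sent and received on channel $t$, and $M_{I,m}x$ is the error at $m$.

Fix $q=\lceil N/k\rceil\le2N/k$ masks $I_1,\dots,I_q$ that cover $[N]$. Assign to each $m$ an index $a(m)$ with $m\in I_{a(m)}$. Given one scheme for each of these masks, the **error matrix** $M$ is the $N\times N$ matrix with rows $M_m=M_{I_{a(m)},m}$. It is determined by the patterns and by at most

$$qN\,\frac{T(T+1)}2+NT\ \le\ p:=2qNT^2$$

coefficients. Put $r=\lceil\sqrt{2NT}\,\rceil$. Then

$$qTr+\frac pr\ \le\ qT+2\sqrt2\,q\sqrt{NT^3}\ \le\ \delta N.\tag{A.1}$$

Number all heads $h=1,\dots,LH$ in the order of their layers. For a vector $c$ of length $S$, let $Z_h^a(c)$ be the combination, with coefficients $c$, of the $S$ matrices $Z_t$ of head $h$ in scheme $a$. Let $c_{m,h}$ collect the scalars $c_{m,t}$ of head $h$, and put $Z_{m,h}=Z_h^{a(m)}(c_{m,h})$. Then

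$$M_m=e_m^\top-\sum_h (A^h_{:,m})^\top Z_{m,h}.\tag{A.2}$$

For fixed coefficients, $Z_{m,h}$ depends only on the patterns in layers strictly before that of $h$.

### A.2 Proof of Theorem 4.1(a)

Almost surely, the entries in the first $N-1$ rows of the patterns are algebraically independent over $\mathbb Q$. We assume this throughout the subsection.

**Lemma A.1.** *For all complex coefficients, $\dim\ker M\le\delta N$.*

*Proof.* **Step 1: Pruning messages of low rank.** Start with $U=\ker M$. As long as some $Z_{m,h}$ has rank between $1$ and $r$ on $U$, replace $U$ by $U\cap\ker Z_{m,h}$.

Consider the $qLH$ spaces $\{c\in\mathbb C^S: Z_h^a(c)|_U=0\}$. Each replacement strictly enlarges one of them and shrinks none. So there are at most $qT$ replacements, and at the end

$$\dim U\ge\dim\ker M-qTr .$$

Now set $c_{m,h}=0$ whenever $Z_{m,h}$ vanishes on $U$. This changes no matrix $Z_t$, and the modified rows $M_m$ still vanish on $U$. Whenever $c_{m,h}\neq0$, the matrix $Z_{m,h}$ has rank at least $r+1$ on $U$.

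**Step 2: Ordering the rows.** Let $h(m)$ be the last head with $c_{m,h}\ne0$, or $0$ if there is none. Order the rows lexicographically by $(h(m),m)$. Call a row *dependent* if it lies in the span of the earlier rows.

All rows vanish on $U$, so at least $\dim U$ rows are dependent. The rows with $h(m)=0$ are distinct unit vectors and come first. Hence every dependent row has $h(m)\ge1$.

**Step 3: Counting transcendence degree.** The coefficients generate a field of transcendence degree at most $p$ over $\mathbb Q$. Adjoin the columns $A^h_{:,m}$ in the lexicographic order of $(h,m)$. A column sums to one, so it raises the degree by at most $N-1$.

Let $M_m$ be dependent, let $h=h(m)$, and let $\mathbb F$ be the field just before $A^h_{:,m}$ is adjoined. By (A.2), all earlier rows have entries in $\mathbb F$. Their common kernel contains $U$ and has a basis matrix $G$ over $\mathbb F$. Dependence gives $M_mG=0$, that is,

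$$(A^h_{:,m})^\top Z_{m,h}G=\Big(e_m^\top-\sum_{h'<h}(A^{h'}_{:,m})^\top Z_{m,h'}\Big)G .$$

This is a linear system over $\mathbb F$ for the column $A^h_{:,m}$. Its rank is at least $r+1$ by Step 1. So this column raises the degree by at most $N-1-r$.

The final field has transcendence degree at least $LHN(N-1)$. Therefore

$$LHN(N-1)\le p+LHN(N-1)-r\dim U .$$

Thus $\dim U\le p/r$, and (A.1) completes the proof. $\square$

*Proof of Theorem 4.1(a).* We may assume $P\le nN$. Regard $(X,\theta)$ as $v=nN+P\le2nN$ real variables. Run the model on all $n$ sentences under the masks $I_1,\dots,I_q$.

**Step 1: Activation tables.** An activation table records which ReLU inputs are positive, at every position of every run. Once the table is fixed for the preceding layers, each hidden value is a polynomial in $(X,\theta)$ of degree at most $2K+1\le3K$.

A feed-forward layer has at most $nNqW\le vqW$ ReLU inputs. By Lemma D.4(i), it multiplies the number of tables by at most $2(6eqWK)^v\le(33NWK)^v$. Hence there are at most $(33NWK)^{(K-1)v}$ tables.

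**Step 2: One table.** Fix a table, and replace each ReLU by the identity or by zero accordingly. Requiring all errors to vanish defines an algebraic set $\mathcal V\subset\mathbb C^v$, by equations of degree at most $3K$.

For fixed complex $\theta$, all position-wise operations are now affine. So the equations for one sentence are affine in that sentence, and their linear parts include the rows of an error matrix. By Lemma A.1, each fiber of $\mathcal V$ over $\theta$ has dimension at most $\delta nN$. Hence $\dim\mathcal V\le P+\delta nN$. By Lemma D.4(ii), the projection of $\mathcal V$ to the $X$ coordinates contains at most $(3K)^vC^{P+\delta nN}$ corpora.

**Step 3: Putting everything together.** Summing over the tables gives

$$\tfrac12C^{nN}\le(33NWK)^{2KnN}\,C^{P+\delta nN}.$$

Taking logarithms proves the bound. For a universal model, let $C\to\infty$. $\square$

### A.3 Proof of Theorem 4.1(b)

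We first reduce a successful model to linear schemes with small error. This step applies to all patterns.

**Lemma A.2** (Linearization). *Suppose that a model with $P$ parameters succeeds. For every $\eta>0$, there are a subspace $U\subset\mathbb R^N$ of codimension at most $P/n$ and a real linear scheme for each mask, such that*

$$|M_{I,m}\xi|\le\eta\|\xi\|\qquad\text{for all }\xi\in U,\text{ all masks } I,\text{ and all } m\in I.\tag{A.3}$$

*If the model has Softmax layers, (A.3) holds for some rows $M_{I,m}$ that agree with $e_m^\top$ on the coordinates in $I$.*

*Proof.* **Step 1: A point where the error is nearly flat.** Let $\mathcal Y\subset\mathbb R^{nN}$ be the set of real corpora that the model fits. It is definable in the sense of Lemma D.3. Choose fitting parameters $\theta(X)$ definably. Let $g(X)$ be the vector of all errors (target minus output), whose entries are bounded by $1/2$.

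By Lemma D.3, the set $\mathcal Y\cap(0,C]^{nN}$ has volume at least $C^{nN}/3$ for infinitely many $C$. By the same lemma, the integral of $\|dg\|$ over this set is $O(C^{nN-1})$. Hence $\|dg\|\le\eta$ on a set of positive measure. Choose a point of this set near which the finitely many definable maps used below are $C^1$ and have constant rank.

**Step 2: Differentiating the computation.** Each number $\varphi$ that a position sends or outputs is a function of a tuple $\Xi$. This tuple consists of $\theta$, the position's own masked input, and the numbers it received earlier.

View $\varphi$ and $\Xi$ as functions of $X$. By the constant rank theorem, the level sets of $\Xi$ are locally manifolds with tangent space $\ker d\Xi$. Since $\varphi$ is constant on them, $d\varphi$ is a linear combination of the components of $d\Xi$.

Restrict to $V=\ker d\theta$, which has codimension at most $P$. For each sentence and mask, the coefficients of these combinations form a linear scheme. By induction over the layers, $dg$ agrees on $V$ with a block-diagonal matrix. Its $i$-th block consists of all error rows of the schemes for sentence $i$.

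This matrix has at most $P$ singular values above $\eta$. So some block has at most $P/n$ of them, which gives (A.3).

With Softmax layers, apply the same argument to the outputs alone, taking $\Xi$ to consist of $\theta$ and the masked sentence. $\square$

We now remove the attention layers one at a time. Write $M_J$ for the submatrix of $M$ with rows in $J$. Say that the patterns have **property $\mathcal P(\ell,\nu,\rho)$** if, for every $\varepsilon>0$, there are

- real coefficients with $c_{m,h}=0$ for all heads after layer $\ell$,
- a set $J\subset[N]$ with $|J|\ge\nu$, and
- a subspace $U\subset\mathbb R^N$ of codimension at most $\rho$,

such that $M_J$ has norm at most $\varepsilon$ on $U$. Here $\nu$ and $\rho\ge0$ are integers. The property is semialgebraic in the patterns. It holds trivially if $\nu\le0$ or $\rho\ge N$.

**Lemma A.3** (Peeling a layer). *Let $1\le\ell\le L$. For almost all patterns,*

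$$\mathcal P(\ell,\nu,\rho)\ \Longrightarrow\ \mathcal P\big(\ell-1,\ \nu-\rho-\lfloor p/r\rfloor,\ \rho+qHSr\big).$$

*Proof.* Suppose that the implication fails on a set of positive measure. Then $\rho<\nu\le N$. For some $\tau>0$, there is a set of positive measure on which the hypothesis holds and the conclusion fails at tolerance $\tau$. This set is semialgebraic, so it contains a cube $\mathcal O$ in the free entries of the patterns. Constants in $O(\cdot)$ below are independent of $\varepsilon$.

**Step 1: Choosing witnesses.** For $A\in\mathcal O$ and $\varepsilon>0$, definably choose a coefficient vector $\gamma\in\mathbb R^p$, a set $J$ of size $\nu$, and a matrix $G$ with $N-\rho$ orthonormal columns, such that $\|M_JG\|\le\varepsilon$.

The entries of $G$ and of $\varepsilon^{-1}M_JG$ are bounded by one. By Lemma D.3(ii), for each $\varepsilon$ there is a point of $\mathcal O$ at which

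$$\|dG\|=O(1),\qquad\|d(M_JG)\|=O(\varepsilon),$$

and near which $J$ is constant and $\gamma,G$ are $C^1$. We work at this point.

**Step 2: Approximate relations among the rows.** The matrix $M_J$ is within $\varepsilon$ of $M_J(\mathrm{Id}-GG^\top)$, which has rank at most $\rho$. Apply Lemma D.2 to a subspace of dimension $\nu-\rho$ in the left kernel of the latter matrix. We obtain a $\nu\times(\nu-\rho)$ matrix $\Psi$ with entries in $[-1,1]$ and $\|\Psi^\top M_J\|=O(\varepsilon)$. Its rows indexed by some $J_1\subset J$ form the identity. Then

$$\Psi^\top(dM_J)\,G=\Psi^\top d(M_JG)-(\Psi^\top M_J)\,dG=O(\varepsilon).\tag{A.4}$$

**Step 3: The last layer has low approximate rank.** Consider perturbations $E$ that change only the columns $m\in J_1$ of the patterns in layer $\ell$, by vectors with sum zero. For $m\in J_1$, define

$$\Phi_m(E)=\sum_{h\text{ in layer }\ell}(E^h_{:,m})^\top Z_{m,h}G .$$

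Different maps $\Phi_m$ read disjoint sets of coordinates of $E$.

Suppose that $d\gamma(E)=0$. Since $M$ uses no layer after $\ell$, (A.2) gives $dM_m(E)\,G=-\Phi_m(E)$ for $m\in J_1$, and $dM_m(E)=0$ for all other $m$. By (A.4), the direct sum of the $\Phi_m$ has norm at most $\kappa\varepsilon$ on $\ker d\gamma$, for a constant $\kappa$. This kernel has codimension at most $p$. So the maps $\Phi_m$ together have at most $p$ singular values above $\kappa\varepsilon$.

Discard the at most $\lfloor p/r\rfloor$ indices $m$ for which $\Phi_m$ has $r$ or more such singular values, and call the remaining set $J_2$. Let $m\in J_2$, and let $h$ be a head of layer $\ell$. Restrict $\Phi_m$ to this head, and recall that the vectors with sum zero form a hyperplane. It follows that $Z_{m,h}G$ has at most $r$ singular values above $\kappa\varepsilon$.

**Step 4: Removing the layer.** For each $a\in[q]$ and each head $h$ of layer $\ell$, apply Lemma D.2 to the family

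$$\{c_{m,h}: m\in J_2,\ a(m)=a\}\subset\mathbb R^S .$$

This selects at most $qHS$ pairs $(m,h)$ in total. For each selected pair, remove the at most $r$ large singular directions of $Z_{m,h}$ from the column space of $G$. We obtain a subspace $U'$ of codimension at most $\rho+qHSr$.

Every $Z_{m,h}$ with $m\in J_2$ and $h$ in layer $\ell$ is a combination of at most $S$ selected matrices, with coefficients in $[-1,1]$. So it has norm at most $S\kappa\varepsilon$ on $U'$. After setting all $c_{m,h}$ of layer $\ell$ to zero, $M_{J_2}$ therefore still has norm $O(\varepsilon)$ on $U'$. For small $\varepsilon$, this contradicts the choice of $\tau$. $\square$

*Proof of Theorem 4.1(b).* Almost surely, all implications of Lemma A.3 hold. By Lemma A.2, a successful model gives $\mathcal P(L,N,\rho)$ with $\rho=\lfloor P/n\rfloor$. Applying Lemma A.3 $L$ times gives $\mathcal P(0,\nu',\rho')$, where

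$$\nu'=N-\sum_{i=0}^{L-1}\big(\rho+i\,qHSr+\lfloor p/r\rfloor\big),\qquad\rho'=\rho+L\,qHSr .$$

With no layers in use, $M$ is the identity. If $\nu'>\rho'$, then $U$ would contain a unit vector supported in $J$, which is impossible for $\varepsilon<1$. So $\nu'\le\rho'$. Rearranging and using (A.1),

$$N\le(L+1)\Big(\rho+qTr+\frac pr\Big)\le(L+1)\Big(\frac Pn+\delta N\Big).\qquad\square$$

### A.4 Proof of Theorem 4.2

*Proof.* Let the patterns be $A^1,\dots,A^4$, and put $\mu=\lceil k/d\rceil$, so that $\mu^2\le N$. Choose a set $\Omega\subset[d]\times[\mu]$ of size $k$. For constants $w_{a,j}$, define the $k\times N$ matrix

$$Q_{(a,u),j}=w_{a,j}A^2_{j,u}\qquad((a,u)\in\Omega).$$

Let $Q_I$ be its submatrix with columns in $I$.

**Step 1: Generic conditions.** For a suitable $w$, the following hold almost surely.

1. All pattern entries are nonzero. For each $m$, the sums $\sum_{j\in I}A^1_{j,m}$ are distinct for distinct masks.
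2. Every $Q_I$ is invertible.
3. For every $J\subset[N]$ with $|J|\le\mu$, the linear map $c\mapsto\big(\sum_jA^3_{u,j}\,c_j\,A^4_{j,m}\big)_{u\in[\mu],\,m\in J}$ is onto.

Condition 1 excludes finitely many hyperplanes. Conditions 2 and 3 ask that certain minors be nonzero. These minors are homogeneous in each pattern column, so it suffices to show that they are nonzero polynomials without the constraint on column sums.

For condition 2, match the positions $j\in I$ with the pairs $(a,u)\in\Omega$, and set $w_{:,j}=e_a$ and $A^2_{j,:}=e_u^\top$. Then $Q_I$ is a permutation matrix. Hence a generic $w$ works for all $I$ at once. For condition 3, give each pair $(u,m)$ its own position $j$, which is possible since $\mu^2\le N$. Set $A^3_{u,j}=A^4_{j,m}=1$ for these triples, and set all other entries to zero.

**Step 2: What is stored.** For $f\in\mathbb R^N$, put $g_I=f-Q^\top Q_I^{-\top}f|_I$. This vector vanishes on $I$. If $y\in\mathbb Z^N$ has a nonzero entry $y_j$ with $j\notin I$, then $g_I^\top y$ is a nonzero linear form in $f$, since $f_j$ has coefficient $y_j$. Fix an $f$ on which none of these countably many forms vanishes.

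The parameters are $Qx^{(i)}$ and $f^\top x^{(i)}$ for $i\in[n]$, together with the gain $B$ of Lemma D.1. Let the input be $x^I$, where $x=x^{(i)}$.

**Step 3: Learning the mask.** In layer 1, position $j$ sends $\mathbb 1[x_j^I=0]$. By condition 1, every position can determine $I$. By Lemma D.1, it can from now on multiply by any constant that depends on $I$ and on its own index.

**Step 4: Routing on channels $1,\dots,d$.** In layer 2, position $j$ sends $w_{a,j}x_j^I$ on channel $a$. For $(a,u)\in\Omega$, position $u$ receives $\zeta_{a,u}=(Qx^I)_{(a,u)}$.

In layer 3, it resends this number on channel $a$, and all other transmissions on these channels are zero. Position $j$ receives $y_{a,j}=\sum_uA^3_{u,j}\zeta_{a,u}$, where $\zeta_{a,u}=0$ outside $\Omega$.

Split $I$ into sets $J_1,\dots,J_d$ of size at most $\mu$. In layer 4, position $j$ sends $\sum_ac_{a',a,j}\,y_{a,j}$ on channel $a'$. On that channel, a position $m\in J_{a'}$ receives

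$$\sum_{(a,u)\in\Omega}\Big(\sum_jA^3_{u,j}\,c_{a',a,j}\,A^4_{j,m}\Big)\zeta_{a,u}.$$

By condition 3, the constants can be chosen so that each inner sum equals $(Q_I^{-1})_{m,(a,u)}$. Then $m$ receives $(Q_I^{-1}Qx^I)_m$.

**Step 5: Identifying the sentence on channel $d+1$.** In layer 2, position $j$ sends $(g_I)_jx_j^I/A^2_{j,1}$. Position $1$ receives $\alpha=g_I^\top x^I=g_I^\top x$. In layer 3, only position $1$ transmits, and it sends $\alpha$. Each position $m$ divides by $A^3_{1,m}$ to obtain $\alpha$.

For every $i'\in[n]$, each position computes $g_I^\top x^{(i')}$ from the stored numbers, using $O(k)$ weights. By separation and the choice of $f$, this equals $\alpha$ only for $i'=i$. Equality tests therefore select $Qx$. Finally, position $m\in I$ outputs

$$(Q_I^{-1}Qx)_m-(Q_I^{-1}Qx^I)_m=x_m.\qquad\square$$

### A.5 Proof of Corollary 4.1

*Proof.* The first line follows from Proposition 5.2 and from Theorem 4.2 with $d=1$. The lower bound in the second line is Theorem 4.1(a), since $T=8$ and $8\sqrt{512}<182$.

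For the last upper bound, store the whole corpus and $B$. Carry out Steps 3 and 5 above with $(g_I)_j=\pi^j\,\mathbb 1[j\notin I]$. This identifies the sentence because $\pi$ is transcendental. Each position then outputs its stored token. $\square$

## B PROOF OF SECTION 5

### B.1 Proof of Proposition 5.1

*Proof.* **Step 1: What the pattern computes.** Let each position $j$ send $u_j$, $ju_j$ and $j^2u_j$. Let $y_0,y_1,y_2$ be the numbers received at $m$. Then

$$y_1-my_0=\sum_{j\ne m}\frac{u_j}{j-m},\qquad y_2-2my_1+m^2y_0+u_m=\sum_ju_j .$$

**Step 2: What is stored.** The parameters are the gain $B$ and the moments

$$s_{i,e}=\sum_jj^e\pi^jx_j^{(i)}\qquad(i\in[n],\ 0\le e\le k).$$

For a polynomial $\Lambda(t)=\sum_{e\le k}\lambda_et^e$, write $\langle\Lambda,s_i\rangle=\sum_e\lambda_es_{i,e}=\sum_j\Lambda(j)\pi^jx_j^{(i)}$. Put

$$\Lambda_I(t)=\prod_{a\in I}(t-a),\qquad\Lambda_{I,m}(t)=\frac{\Lambda_I(t)}{t-m}\quad(m\in I).$$

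**Step 3: The two attention layers.** Let the input be $x^I$, where $x=x^{(i)}$. In layer 1, take $u_j=2^j\,\mathbb 1[x_j^I=0]$. Every position learns $\sum_{a\in I}2^a$. It extracts the elements of $I$ in decreasing order, using $N$ threshold tests for each.

In layer 2, take $u_j=\Lambda_I(j)\pi^jx_j^I$. Each $m\in I$ learns

$$\alpha=\langle\Lambda_I,s_i\rangle,\qquad\beta_m=\sum_{j\notin I}\Lambda_{I,m}(j)\pi^jx_j .$$

**Step 4: Decoding.** For $i'\ne i$, the difference $\langle\Lambda_I,s_{i'}\rangle-\alpha$ is an integer combination of powers of $\pi$. By separation, one of its coefficients is nonzero, so the difference is nonzero. Equality tests therefore select $s_i$, and

$$x_m=\frac{\langle\Lambda_{I,m},s_i\rangle-\beta_m}{\pi^m\prod_{a\in I\setminus\{m\}}(m-a)} .$$

**Step 5: Size.** By Lemma D.1, multiplying or dividing by a computed integer in $[-N,N]$ takes $O(N)$ weights and $O(1)$ layers. The same holds for a constant that depends on the position.

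The coefficients of $\Lambda_I$ take $O(k^2)$ such operations, in $k$ rounds. So does $\langle\Lambda_{I,m},s_i\rangle$: start from $s=s_i$, apply $s_e\leftarrow s_{e+1}-as_e$ for each $a\in I\setminus\{m\}$, and read $s_0$. The remaining products take $O(k)$ operations. The $n$ tests and the selection of $s_i$ take $O(nk)$ weights and $O(1)$ layers. $\square$

By skipping empty rounds, the same construction handles every mask of size at most $k$.

### B.2 Proof of Proposition 5.2

*Proof.* Apply Lemma A.2 with $\eta<1/N$, and fix a mask $I$. If $\xi\in U$ is supported in $I$, then $|\xi_m|=|M_{I,m}\xi|\le\eta\|\xi\|$ for all $m\in I$, so $\xi=0$. Hence $U$ has codimension at least $k$, and $P/n\ge k$. $\square$

## C PROOF OF SECTION 6

In both lower bounds, we apply Lemma A.2 with $\eta<1/N$.

### C.1 Proof of Proposition 6.1

*Proof.* Suppose that $U$ has a subspace $U_0$ of dimension $b+1\le k$. By Lemma D.2, there is a set $I_0$ of $b+1$ coordinates such that

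$$\|\xi\|\le\sqrt N\sum_{m\in I_0}|\xi_m|\qquad\text{for all }\xi\in U_0 .$$

Decrease $\eta$ in advance so that $\eta<N^{-3/2}$, and choose a mask $I\supset I_0$. In its scheme, $\sum_{t\ge1}\operatorname{rank}Y_t\le b$. So some nonzero $\xi\in U_0$ satisfies $Y_t\xi=0$ for all $t\ge1$. Then $|\xi_m|=|M_{I,m}\xi|\le\eta\|\xi\|$ for $m\in I$. This gives $\|\xi\|\le N^{3/2}\eta\|\xi\|$, a contradiction. Hence $\dim U\le b$, and $P/n\ge N-b$.

For the construction, position $j$ sends $2^j\,\mathbb 1[x_j^I=0]$ and $j^e\pi^jx_j^I$ for $0\le e\le k$. Uniform attention gives every position the mask and the moments $\bar s$ of $x^I$. In the notation of Appendix B.1, we have $\alpha=\langle\Lambda_I,\bar s\rangle$ and $\beta_m=\langle\Lambda_{I,m},\bar s\rangle$. Decoding proceeds as there. $\square$

### C.2 Proof of Proposition 6.2

*Proof.* Let $\mathcal R(m)$ be the receptive field of $m$. Sample each position independently with probability $k/(2R)$. Keep a sampled position $m$ if fewer than $k$ other sampled positions lie in $\mathcal R(m)$. By Markov's inequality, a sampled position is kept with probability at least $1/2$. So there is a set $J$ with $|J|\ge Nk/(4R)$ and $|\mathcal R(m)\cap J|\le k$ for all $m\in J$.

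Let $\xi\in U$ be supported in $J$. For $m\in J$, choose a mask $I\supset\mathcal R(m)\cap J$. The row $M_{I,m}-e_m^\top$ is supported in $\mathcal R(m)\setminus I$, where $\xi$ vanishes. Thus $|\xi_m|\le\eta\|\xi\|$ for all $m\in J$, and $\xi=0$. Hence $P/n\ge|J|$.

For the construction, divide the positions into blocks of length $R$, and use the block-diagonal inverse-square pattern. Run Appendix B.1 inside each block, with each position selecting the computation for its own block. This fits every corpus that is separated within each block. Since $R>k$, the fraction of such corpora tends to one. $\square$

## D SUPPORTING LEMMAS

We call a coordinate of a position's hidden state a *register*.

**Lemma D.1.** *Each operation below can be written to a fresh register by $O(1)$ feed-forward layers, using one shared parameter $B$. On any finite set of inputs, a program of such operations is exact once $B$ is large enough.*

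1. *An affine combination of registers, with coefficients affine in $\theta$.*
2. *The test $\mathbb 1[y>0]$, and hence equality tests.*
3. *The product of a register $\beta\in\{0,1\}$ and a register $y$.*
4. *The product $\phi(u)y$, where $\phi$ is a fixed function and $u$ is a tuple of $O(1)$ registers ranging over a fixed finite set $\mathcal U$. This takes $O(|\mathcal U|)$ weights.*

*Proof.* For the first three operations, use

$$y=\sigma_R(y)-\sigma_R(-y),\qquad\mathbb 1[y>0]=\sigma_R(By)-\sigma_R(By-1),$$

$$\beta y=\sigma_R(y-B+B\beta)-\sigma_R(-y-B+B\beta).$$

These identities hold when all nonzero values of $|y|$ lie in $[1/B,B]$. The ideal program produces finitely many values, so a large $B$ works. For the last operation, write $\phi(u)y=\sum_{u'\in\mathcal U}\phi(u')\,\mathbb 1[u=u']\,y$. $\square$

**Lemma D.2** (Auerbach's maximal-volume basis). *A finite family of real vectors with an $e$-dimensional span contains $e$ vectors in terms of which every member has coefficients in $[-1,1]$. Consequently, every $e$-dimensional subspace of $\mathbb R^N$ has a basis matrix with entries in $[-1,1]$ in which $e$ rows form the identity.*

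*Proof.* Choose $e$ vectors spanning the largest volume, and apply Cramer's rule. For the consequence, apply this to the rows of any basis matrix. $\square$

"Definable" means definable, with real constants, in the real exponential field. This structure is o-minimal (Wilkie, 1996). We use the following standard facts (van den Dries, 1998).

- A definable family of nonempty sets has a definable choice function.
- A definable set with empty interior has measure zero.
- A definable map is $C^1$ with locally constant rank on an open subset of its domain whose complement in the domain has measure zero.
- In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals. On each interval, the function is $C^1$ and monotone.

**Lemma D.3.** *(i) For a definable $\mathcal Y\subset\mathbb R^v$, the number of points of $\mathcal Y$ in $[C]^v$ differs from the volume of $\mathcal Y\cap(0,C]^v$ by $O(C^{v-1})$.*

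*(ii) Let $g_\varepsilon:\mathcal Y\to[-1,1]$ be a definable family. For every cube $\mathcal O$ of side $\lambda$, we have $\int_{\mathcal Y\cap\mathcal O}\|\nabla g_\varepsilon\|=O(\lambda^{v-1})$, uniformly in $\varepsilon$ and $\mathcal O$.*

*Proof.* (i) An axis-parallel line meets $\mathcal Y$ in $O(1)$ points and intervals. On each of them, length and integer count differ by at most one. Replace counting measure by Lebesgue measure, one coordinate at a time.

(ii) On an axis-parallel line, $g_\varepsilon$ has $O(1)$ monotone pieces. Each contributes at most $2$ to the integral of the absolute partial derivative. Apply Fubini's theorem and sum over the coordinates. $\square$

**Lemma D.4.** *(i) (Anthony & Bartlett, 1999, Theorem 8.3.) Let $f_1,\dots,f_s$ be real polynomials of degree at most $\Delta$ in $v\le s$ variables. The vector $(\mathbb 1[f_i>0])_i$ takes at most $2(2es\Delta/v)^v$ values.*

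*(ii) Let $\mathcal V\subset\mathbb C^v$ be nonempty and defined by polynomials of degree at most $\Delta$. Its projection to any $v'$ coordinates contains at most $\Delta^vC^{\dim\mathcal V}$ points of $[C]^{v'}$.*

*Proof of (ii).* Define the degree of an algebraic set as the sum of the degrees of its irreducible components. Intersecting an algebraic set $\mathcal W$ with any number of hypersurfaces of degree at most $\Delta'$ gives a set of degree at most $\deg\mathcal W\cdot(\Delta')^{\dim\mathcal W}$ (Heintz & Schnorr, 1980, Proposition 2.3). Taking $\mathcal W=\mathbb C^v$ gives $\deg\mathcal V\le\Delta^v$.

The Zariski closure of a linear image has no larger degree or dimension (Heintz, 1983, Lemma 2). Intersect the closure of the projection with the hypersurfaces $\prod_{c\in[C]}(X_i-c)=0$ for $i\le v'$, and apply the first bound again. $\square$
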